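# Offset-free decentralized event-triggered estimation of bounded nonlinear trajectories by randomized scalar filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed nonlinear plant is measured by $N$ sensor nodes. Each node runs one scalar filter and decides alone when to send its current measurement to a remote estimator. Petri, Postoyan, Astolfi, Nešić and Heemels showed that an input-to-state stable observer can be implemented in this architecture up to a positive offset on the estimation error. Under their stability and completeness assumptions, we remove the offset along bounded trajectories. We redraw the filter coefficients at each transmission, independently of the plant signals, and use an optimization-based estimator that knows the draws. A global practical bound holds for every realization. Along bounded trajectories, any minimum inter-event time can be prescribed, and an offset-free input-to-state bound holds at each time with any given confidence. For unperturbed plants, this bound holds almost surely for all times. We also exhibit a planar plant for which no deterministic, finite-dimensional, output-driven rule with continuous flow and a dwell time yields convergence.

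## 1. Introduction

When sensors reach an observer through a digital network, the transmission schedule determines both the communication load and the quality of the estimate. Event-triggering lets each sensor choose this schedule from its own data. We ask whether a sensor that knows neither the plant model nor the plant input can do so without leaving a residual estimation error.

Several designs achieve exact convergence. Scheres et al. [3] obtain input-to-state stability for nonlinear plants under an $\mathcal L_2$-gain condition, with a copy of the observer at every node. Event-triggered moving horizon estimation is robustly stable for exponentially detectable plants [4]. Among time-triggered designs, the output predictor of Karafyllis and Kravaris [5] needs no computation at the sensor, but requires a linear gain condition and fast enough sampling.

The closest work is that of Petri et al. [1], which extends the linear design in [2]. It allows any input-to-state stable observer, with arbitrary nonlinear gains, and each node only runs a scalar filter. Its main result [1, Theorem 1 and Proposition 1] is a practical stability property with an offset $\nu>0$, and the guaranteed inter-event time vanishes with $\nu$. It is argued in [1, Remark 3] that asymptotic stability would require observer copies at the nodes.

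We keep the assumptions of [1], one scalar filter per node, and packets that contain only the current measurement. Our contributions are the following.

- With randomized filters, a global practical bound holds surely, and the offset disappears along bounded trajectories (Theorem 1). The offset-free bound holds in probability for perturbed plants and almost surely for unperturbed ones. It needs no linear gain, exponential detectability, analyticity or fast sampling.
- For unperturbed plants and exponential observers with quadratic gains, a rate arbitrarily close to that of the observer is recovered almost surely. This holds along bounded trajectories, and along all trajectories of globally Lipschitz plants (Theorem 2).
- Randomization cannot be avoided in general. For one polynomial plant, every deterministic finite-dimensional rule that reads only the output, flows continuously and has a dwell time leaves a positive error (Theorem 4).

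These gains have a price. The emulated observer is replaced by a full-information estimator, for which we make no claim of computational efficiency. This estimator must know the random draws and the exact transmission times. For the probabilistic statements, the plant signals must not depend on the draws, so feedback from the estimate is not covered.

Several ingredients come from earlier work. Dynamic thresholds are used in [6, 1] and random thresholds in [7]. Reading an integral of a signal from event times is the principle of time encoding [8]. Our discounted cost is inspired by [9], and comparing two trajectories through an observer goes back to [10]. The dimension count in the Appendix adapts Coron's lemma, as used by Andrieu and Praly [11] to select observer poles; see also [12]. Lower bounds for continuous encodings through the Borsuk–Ulam theorem are classical [13].

Sections 2 and 3 give the preliminaries and the problem, and Section 4 the design. Stability is treated in Section 5 and transmission times in Section 6. Section 7 contains the counterexample, and Section 8 concludes. A technical lemma is proved in the Appendix.

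## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|v\|_I$ for the essential supremum of $|v|$ on $I$, and $\mathrm{Leb}$ for Lebesgue measure. Inputs are measurable and locally essentially bounded. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

We use a standard comparison estimate, see [14]. Given $\alpha\in\mathcal K_\infty$, there are $\beta_0\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that, for any constant $d\ge0$ and any absolutely continuous $W\ge0$,
$$\dot W\le-\alpha(W)+d\ \text{ a.e. on }[0,t]\quad\Longrightarrow\quad W(t)\le\beta_0(W(0),t)+\chi(d).\tag{1}$$
Enlarging $\beta_0$, we assume that $\beta_0(\cdot,t)\in\mathcal K_\infty$ for each $t$. If $\alpha(s)=\mu s$, we take $\beta_0(s,t)=se^{-\mu t}$ and $\chi(s)=s/\mu$.

We also use the Borsuk–Ulam theorem [15]: a continuous map from the boundary of $[-1,1]^{d+1}$ to $\mathbb R^d$ takes the same value at some pair $w,-w$.

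## 3. Problem statement

### 3.1. Setting

The plant is
$$\dot x=f_p(x,u,v),\qquad y=(y_1,\dots,y_N)=h(x),\tag{2}$$
with state $x\in\mathbb R^n$, input $u\in\mathcal U$ and unknown disturbance $v\in\mathcal V$, where $0\in\mathcal V$. Node $i$ measures $y_i=h_i(x)\in\mathbb R^{n_{y_i}}$. The map $h$ is continuously differentiable. The map $f_p$ is continuous, and locally Lipschitz in $x$ uniformly for $(u,v)$ in compact sets.

**Assumption 1.** The input $u$ is known to the remote estimator.

A solution is *$R$-bounded* if $|x|$, $|u|$ and $|v|$ do not exceed $R$. For each $R$, there are $L>0$ and $\omega\in\mathcal K_\infty$ such that, for arguments of norm at most $R$,
$$\begin{aligned}|f_p(x,u,v)-f_p(x',u,v')|&\le L|x-x'|+\omega(|v|)+\omega(|v'|),\\ |h(x)-h(x')|&\le L|x-x'|.\end{aligned}\tag{3}$$

### 3.2. Assumptions on the observer

A continuous-time observer, driven by a signal $\tilde y$, is given:
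$$\dot z=f_o(z,u,\tilde y,h(\psi(z))).\tag{4}$$
Its estimate is $\psi(z)$. The maps $f_o$ and $\psi$ are continuous, and $\psi$ has a right inverse $\psi^{-R}$. The next two assumptions are those of [1].

**Assumption 2.** There are $\underline\alpha,\overline\alpha,\alpha,\gamma_1,\dots,\gamma_N,\theta\in\mathcal K_\infty$ and a continuously differentiable $V$ such that, for all $x$, $z$, $e=(e_1,\dots,e_N)$, $u\in\mathcal U$ and $v\in\mathcal V$,
$$\underline\alpha(|x-\psi(z)|)\le V(x,z)\le\overline\alpha(|\psi^{-R}(x)-z|),\tag{5}$$
and the derivative of $V$ along (2) and (4) with $\tilde y=h(x)+e$ satisfies
$$\dot V\le-\alpha(V)+\sum_{i=1}^N\gamma_i(|e_i|)+\theta(|v|).\tag{6}$$

**Assumption 3.** The plant is forward complete. If a maximal solution of (4) has a bounded domain, then $\psi(z)$ is unbounded on it.

By (5) and (6), $\psi(z)$ stays bounded on bounded intervals when $\tilde y$ is locally bounded. Hence all the observer solutions used below exist on the intervals where they are needed.

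### 3.3. Problem formulation

The design in [1] guarantees a bound of the form
$$|x(t)-\hat x(t)|\le\beta^\star(\varrho_0,t)+\gamma^\star(\nu+\|v\|_{[0,t]}),\tag{7}$$
where $\beta^\star\in\mathcal{KL}$, $\gamma^\star\in\mathcal K_\infty$, $\varrho_0$ measures the initial error and $\nu>0$. We seek (7) with $\nu=0$, together with a positive minimum inter-event time. Node $i$ may use only $y_i$, its last transmitted value and a scalar filter.

## 4. Design of the triggering rules and of the estimator

### 4.1. Triggering rules

Select any $\lambda>0$, $b\in(0,1)$ and $\varepsilon_1,\dots,\varepsilon_N>0$, and set
$$\nu:=\sum_{i=1}^N\gamma_i(\varepsilon_i),\qquad\bar\varepsilon:=\max_i\varepsilon_i,\qquad\Theta_i:=[2\lambda,3\lambda]\times\{c\in\mathbb R^{n_{y_i}}:|c|\le\lambda\}.$$
For each node $i$ and each $k\ge0$, draw $(a_k^i,c_k^i,r_k^i)$ uniformly in $\Theta_i\times[b\varepsilon_i,\varepsilon_i]$. The draws are independent and known to the estimator. Probabilities always refer to these draws, with $x(0)$, $u$ and $v$ fixed.

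Node $i$ sends $y_i(t_k^i)$ at times $0=t_0^i<t_1^i<\cdots$. After time $t_k^i$, it sets $e_i(t):=y_i(t_k^i)-y_i(t)$ and runs
$$\dot\eta_i=-a_k^i\eta_i+\langle c_k^i,e_i\rangle,\qquad\eta_i(t_k^i)=r_k^i,\tag{8}$$
until
$$t_{k+1}^i:=\inf\{t>t_k^i:|e_i(t)|\ge\eta_i(t)\},\tag{9}$$
where $\inf\emptyset=\infty$. When $t_{k+1}^i$ is finite, we call $[t_k^i,t_{k+1}^i]$ an *inter-event interval*. Intervals of different nodes are counted separately.

Between transmissions we have $|e_i|<\eta_i$, so $-4\lambda\eta_i\le\dot\eta_i\le-\lambda\eta_i$. Therefore
$$b\varepsilon_ie^{-4\lambda(s-t_k^i)}\le\eta_i(s)\le\varepsilon_ie^{-\lambda(s-t_k^i)},\qquad s\in[t_k^i,t_{k+1}^i).\tag{10}$$
The lower bound prevents transmission times from accumulating. This is shown in Theorem 3, whose proof is independent of Section 5.

### 4.2. Estimator

Consider a solution $x'$ of (2) on $[0,t]$, with input $u$ and some disturbance $v'$. We call it *consistent* at time $t$ if, for all $i$ and $k$,
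$$|y_i(t_k^i)-h_i(x'(s))|\le\varepsilon_ie^{-\lambda(s-t_k^i)}\qquad\text{for }s\in[t_k^i,t_{k+1}^i)\cap[0,t],\tag{11}$$
and, whenever $t_{k+1}^i\le t$,
$$\int_{t_k^i}^{t_{k+1}^i}e^{a_k^i(s-t_k^i)}\big\langle c_k^i,\,y_i(t_k^i)-h_i(x'(s))\big\rangle\,ds=e^{a_k^i(t_{k+1}^i-t_k^i)}\,|y_i(t_{k+1}^i)-y_i(t_k^i)|-r_k^i.\tag{12}$$
Both conditions involve only data available to the estimator at time $t$. The true solution is consistent: (11) follows from (10), and (12) follows by integrating (8), since $\eta_i=|e_i|$ just before a transmission.

Fix an initial observer state $z_0$. Let $\chi_1:=\beta_0(\cdot,0)+\chi$ and $\beta(s,t):=\beta_0(\chi_1(2s),t/4)$, and define the cost
$$J_t(x',v'):=\beta\big(V(x'(0),z_0)+\theta(\|v'\|_{[0,t]}),\,t\big)+\theta(\|v'\|_{[t/2,t]}).\tag{13}$$
At time $t$, the estimator selects any consistent solution whose cost is at most twice the infimum over consistent solutions. It outputs $\hat x(t):=x'(t)$.

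Such a solution exists. This is clear if the infimum is positive. If it is zero, a minimizing sequence satisfies $x'(0)\to\psi(z_0)$ and $\|v'\|_{[0,t]}\to0$. It then converges uniformly on $[0,t]$ to the unperturbed solution starting at $\psi(z_0)$, which is consistent and has zero cost by continuity.

Below, a property holds *with probability at least $1-p$* if it holds on an event of at least that probability, whatever admissible selection is made.

## 5. Stability guarantees

Section 5.1 describes what the identities (12) reveal about the output, and Section 5.2 states the resulting error bounds. The proofs follow in Section 5.3.

### 5.1. Information carried by the transmission times

Given $\rho>0$, an inter-event interval of node $i$ is *$\rho$-misleading* for $x'$ if $x'$ satisfies (12) on it, although $|h_i(x')-y_i|\ge\rho$ somewhere on it. One scalar identity cannot determine the output on an interval. Nevertheless, it is unlikely that any solution with a small disturbance has more than $n$ misleading intervals.

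**Proposition 1.** *Suppose that the plant is forward complete.*

*(i) For all $R,T,\rho,p>0$, there is $\delta>0$ with the following property. Let the plant solution be $R$-bounded on $I=[s_0,s_0+T]$, where $s_0\ge0$. With probability at least $1-p$, every solution $x'$ on $I$ with input $u$, $|x'|\le R$ and $\|v'\|_I\le\delta$ has at most $n$ $\rho$-misleading intervals contained in $I$.*

*(ii) For any plant solution, the following holds almost surely. For every solution $x'$ with input $u$ and $v'=0$, there are at most $n$ inter-event intervals on which (12) holds and $h_i(x')\not\equiv y_i$.*

### 5.2. Offset-free stability property

Let $V_0:=V(x(0),z_0)$, and let $J(t):=J_t(x,v)$ be the cost of the true solution. Then
$$J(t)\le\beta\big(2\overline\alpha(|\psi^{-R}(x(0))-z_0|),t\big)+\beta\big(2\theta(\|v\|_{[0,t]}),0\big)+\theta(\|v\|_{[0,t]}).\tag{14}$$
Moreover, (13) shows that $J(t)\to0$ if $v$ is bounded and tends to zero.

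**Theorem 1.** *Suppose that Assumptions 1–3 hold, and consider the design of Section 4 with any $\lambda$, $b$ and $\varepsilon_i$.*

*(i) There is $\kappa_0\in\mathcal K_\infty$, depending only on $\underline\alpha$ and $\alpha$, such that for every plant solution, every realization of the draws and all $t\ge0$,*
$$|x(t)-\hat x(t)|\le\kappa_0(J(t)+\nu).$$

*(ii) For all $R>0$ and $p\in(0,1)$, there is $\kappa\in\mathcal K_\infty$ such that, for each $R$-bounded solution and each $t\ge0$,*
$$|x(t)-\hat x(t)|\le\kappa(J(t))\qquad\text{with probability at least }1-p.$$

*(iii) Let $\mathcal V=\{0\}$. For all $R>0$, there is $\kappa\in\mathcal K_\infty$ such that, for each $R$-bounded solution, almost surely,*
$$|x(t)-\hat x(t)|\le\kappa(\beta(V_0,t))\qquad\text{for all }t\ge0.$$

In view of (14), item (i) is the global practical property (7), while items (ii) and (iii) are (7) with $\nu=0$. The design depends on neither $R$ nor $p$. The thresholds $\varepsilon_i$ affect $\kappa$, but items (ii) and (iii) hold however large they are. Item (ii) also gives convergence in probability when the disturbance tends to zero.

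The next result is an offset-free counterpart of [1, Theorem 2] for unperturbed plants.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $\mathcal V=\{0\}$, $\alpha(s)=\mu s$, and $\underline\alpha,\gamma_i$ proportional to $s^2$. Fix $R$, $b$ and the $\varepsilon_i$. There is $L>0$ such that, for every $\lambda>\mu$, there is $C>0$ with the following property. For each $R$-bounded solution with $V_0\le R$, almost surely,*
$$|x(t)-\hat x(t)|^2\le C\big(V_0e^{-\mu t}\big)^{\vartheta^{n+N}}\quad\text{for all }t\ge0,\qquad\vartheta:=\frac{\lambda-\mu}{\lambda+L}.$$
*If $h$ and $f_p(\cdot,u,0)$ are globally Lipschitz, uniformly in $u\in\mathcal U$, the solution need not be bounded.*

The rate $\mu\vartheta^{n+N}$ tends to the network-free rate $\mu$ as $\lambda\to\infty$.

**Remark 1.** Let $\mathcal V=\{0\}$. Suppose that, for some node $i$, distinct solutions with input $u$ never have the same output $y_i$ on an interval of positive length. Proposition 1(ii) then gives $\hat x(t)=x(t)$ for all $t\ge t_{n+1}^i$, almost surely, with no boundedness requirement.

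### 5.3. Proofs

#### 5.3.1. Proof of Proposition 1

We start with item (i). All constants depend only on the plant, the design parameters, $R$ and $T$. The output $y$ is Lipschitz on $I$ with such a constant. By Theorem 3, the inter-event intervals contained in $I$ therefore have length at least some constant $\tau>0$.

*Step 1: reduction to an $n$-dimensional family.* Let $\Xi\subset\mathbb R^n$ be the closed ball of radius $R$, and let $\Pi$ be the projection onto it. For $\xi\in\Xi$ and $s\in[0,T]$, define
$$\dot\phi(s)=f_p(\Pi\phi(s),u(s_0+s),0),\quad\phi(0)=\xi,\qquad\Phi(\xi,s):=h(\Pi\phi(s))-y(s_0+s).$$
The map $\Phi$ does not depend on the draws. By (3) and Gronwall's inequality, it is bounded by a constant $\Lambda$ and is $\Lambda$-Lipschitz. Similarly, for $x'$ as in the statement, $\delta\le R$ and $\xi=x'(s_0)$,
$$|h(x'(s_0+s))-y(s_0+s)-\Phi(\xi,s)|\le\delta':=LTe^{LT}\omega(\delta).$$
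Take $\delta$ small enough that $\delta'\le\rho/2$.

Suppose that $[t_k^i,t_{k+1}^i]=s_0+K\subset I$ is $\rho$-misleading for $x'$. Subtract the identities (12) for $x$ and $x'$, and multiply by $e^{a_k^i(t_k^i-s_0)}$. With the previous bound, we obtain
$$\max_{s\in K}|\Phi_i(\xi,s)|\ge\frac\rho2,\qquad\Big|\int_Ke^{a_k^is}\langle c_k^i,\Phi_i(\xi,s)\rangle\,ds\Big|\le\delta'':=\lambda Te^{3\lambda T}\delta'.\tag{15}$$
It suffices to bound the probability of the event $E$ that a single $\xi\in\Xi$ satisfies (15) on $n+1$ inter-event intervals contained in $I$. This event is measurable, because $\Xi$ is compact and (15) is a closed condition on $\xi$, the coefficients and the endpoints.

*Step 2: joint law of the coefficients and the lengths.* The endpoints in (15) depend on the coefficients. The random reset $r_k^i$ handles this dependence.

Fix a node $i$ and condition on its draws of index less than $k$. They determine $t_k^i$, which we suppose lies in $I$. Put $g(s):=y_i(t_k^i)-y_i(t_k^i+s)$. For $(a,c)\in\Theta_i$ and $0\le\ell\le s_0+T-t_k^i$, let
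$$M_{a,c}(\ell):=e^{a\ell}|g(\ell)|-\int_0^\ell e^{as}\langle c,g(s)\rangle\,ds.$$
These functions of $\ell$ share a constant Lipschitz bound $C_0$. Thus $\mathrm{Leb}(M_{a,c}(S))\le C_0\,\mathrm{Leb}(S)$ for every Borel set $S$.

Write $\ell_k^i:=t_{k+1}^i-t_k^i$. If $t_{k+1}^i\in I$, then (12) for the true solution reads $r_k^i=M_{a_k^i,c_k^i}(\ell_k^i)$. The draw $(a_k^i,c_k^i,r_k^i)$ is uniform. Hence there is a constant $C_1\ge1$ such that, for all Borel sets $B$,
$$\mathbb P\big(t_{k+1}^i\in I,\ (a_k^i,c_k^i,\ell_k^i)\in B\ \big|\ \text{earlier draws}\big)\le C_1\,\mathrm{Leb}(B).\tag{16}$$

*Step 3: conclusion.* Let $k_i$ be the first index with $t_{k_i}^i\ge s_0$, the value $t_{k_i}^i=\infty$ being allowed. The event $\{k_i=k\}$ depends only on the draws of node $i$ of index less than $k$. Condition, for each $i$, on $k_i$ and on the draws of index less than $k_i$. This fixes the times $t_{k_i}^i$ and leaves the remaining draws independent and uniform.

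Fix integers $0\le m_i\le T/\tau$, and consider the event that the $m_i$ intervals of node $i$ following $t_{k_i}^i$ lie in $I$, for every $i$. We iterate (16) and use independence across nodes. Restricted to this event, the joint law of the corresponding triples $(a_k^i,c_k^i,\ell_k^i)$ has density at most $C_1^{m_1+\dots+m_N}$.

Choose $n+1$ of these intervals. For fixed lengths, their endpoints are fixed. Lemma 2 in the Appendix, applied with $\rho/2$, then bounds by $\mathfrak m(\delta'')$ the measure of the coefficients for which one $\xi$ satisfies (15) on all the chosen intervals. The lengths and the remaining coefficients range over bounded sets.

We apply Fubini's theorem and sum over the finitely many choices of the $m_i$ and of the $n+1$ intervals. Removing the conditioning gives $\mathbb P(E)\le C_2\,\mathfrak m(\delta'')$ for a constant $C_2$. By Lemma 2, this is at most $p$ for $\delta$ small enough, which proves item (i).

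For item (ii), take $s_0=0$ and restrict item (i) to solutions with $v'=0$. The resulting property does not involve $\delta$, and $p$ is arbitrary, so it holds almost surely. Any violation of item (ii) is a violation of this property for some integers $T$, $R$ and $1/\rho$. There are countably many such triples. ∎

#### 5.3.2. Proof of Theorem 1

We first show that a bounded number of decaying output mismatches cannot keep two solutions apart, wherever in time these mismatches occur.

**Lemma 1.** *For all $R,\sigma>0$ and every integer $m\ge0$, there are $T>0$ and $\rho\in(0,R]$ with the following property. Let $s_0\le\dots\le s_{m+1}$ with $s_{m+1}-s_0\ge T$. Let $x,x'$ be $R$-bounded solutions on $[s_0,s_{m+1}]$ with the same input and with disturbances bounded by $\rho$. If*
$$|h_i(x(s))-h_i(x'(s))|\le\max\{\rho,\,2\bar\varepsilon e^{-\lambda(s-s_j)}\}\tag{17}$$
*for all $i$, all $j\in\{0,\dots,m\}$ and all $s\in[s_j,s_{j+1})$, then $|x(s_{m+1})-x'(s_{m+1})|\le\sigma$.*

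**Proof.** Let $m=0$. Run (4) on $[s_1-T/2,s_1]$ from $z=0$ with $\tilde y=h(x')$. By (1), (6) and (17), both $V(x,z)$ and $V(x',z)$ at time $s_1$ are at most
$$\beta_0\Big(\max_{|\xi|\le R}V(\xi,0),\frac T2\Big)+\chi\Big(\theta(\rho)+\sum_i\gamma_i\big(\max\{\rho,2\bar\varepsilon e^{-\lambda T/2}\}\big)\Big).$$
For $T$ large and $\rho$ small, this is at most $\underline\alpha(\sigma/2)$, and (5) gives the claim.

For $m\ge1$, we argue by induction. Let $(T_0,\rho_0)$ correspond to $(0,\sigma)$, and let $(T_1,\rho_1)$ correspond to $(m-1,\sigma e^{-LT_0}/2)$. Set $T:=T_0+T_1$, and take $\rho\le\min\{\rho_0,\rho_1\}$ with $4T_0e^{LT_0}\omega(\rho)\le\sigma$.

If $s_{m+1}-s_m\ge T_0$, the case $m=0$ applies on $[s_m,s_{m+1}]$. Otherwise $s_m-s_0\ge T_1$, so the induction hypothesis applies on $[s_0,s_m]$. Gronwall's inequality then gives
$$|x(s_{m+1})-x'(s_{m+1})|\le e^{LT_0}\big(\tfrac12\sigma e^{-LT_0}+2T_0\omega(\rho)\big)\le\sigma.\qquad∎$$

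From now on, $(x',v')$ is the solution selected at time $t$. Since the true solution is consistent, $J_t(x',v')\le2J(t)$.

*Item (i).* Run (4) from $z_0$, driven by the last received values of the outputs. Let $(\tilde x,\tilde v)$ be either $(x,v)$ or $(x',v')$. Put $W:=V(\tilde x,z)$ and $A:=W(0)+\theta(\|\tilde v\|_{[0,t]})$. By (6) and (11), $\dot W\le-\alpha(W)+\nu+\theta(|\tilde v|)$, so (1) gives
$$W(s)\le\chi_1(A+\nu),\qquad s\in[0,t].\tag{18}$$
Applying (1) again from time $t/2$, we obtain, for $s\in[3t/4,t]$,
$$W(s)\le\beta(A,t)+\beta(\nu,0)+\chi\big(\nu+\theta(\|\tilde v\|_{[t/2,t]})\big)\le2J(t)+\beta(\nu,0)+\chi(\nu+2J(t)).$$
Set $\kappa_0(s):=2\underline\alpha^{-1}(2s+\beta(s,0)+\chi(2s))$. By (5) and the triangle inequality,
$$|x(s)-x'(s)|\le\kappa_0(J(t)+\nu),\qquad s\in[3t/4,t].\tag{19}$$
Taking $s=t$ proves item (i).

*Item (ii).* We claim that for each $\sigma\in(0,1]$ there is $d\in(0,1]$ such that, for every $R$-bounded solution and every $t$,
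$$J(t)\le d\quad\Longrightarrow\quad|x(t)-\hat x(t)|\le\sigma\ \text{ with probability at least }1-p.\tag{20}$$
Let $R':=R+1+\kappa_0(1+\nu)$. Take $(T,\rho)$ from Lemma 1 for $R'$, $\sigma$ and $m=n+N$. Take $\delta$ from Proposition 1(i) for $(R',T,\rho,p)$. Choose $d\le1$ with $\theta^{-1}(2d)\le\min\{\rho,\delta\}$, and suppose that $J(t)\le d$.

First let $t\ge4T$, so that $I:=[t-T,t]\subset[3t/4,t]$. On $I$, we have $|x'|\le R'$ by (19), and both disturbances are bounded by $\min\{\rho,\delta\}$ by (13). With probability at least $1-p$, the solution $x'$ therefore has at most $n$ $\rho$-misleading intervals in $I$.

Mark the left endpoints of these intervals. Also mark the last transmission of each node up to time $t$, if it lies in $I$. Set $s_0:=t-T$ and $s_{m+1}:=t$. List the marks as $s_1\le\dots\le s_m$, adding copies of $s_0$ if there are fewer than $m$.

To check (17), let $s\in[s_j,s_{j+1})\cap[t_k^i,t_{k+1}^i)$. If $[t_k^i,t_{k+1}^i]$ is contained in $I$ and is not $\rho$-misleading, the mismatch is less than $\rho$, since $x'$ satisfies (12). Otherwise $t_k^i$ is a mark or is less than $s_0$, so $t_k^i\le s_j$. In that case (11), applied to $x$ and to $x'$, bounds the mismatch by $2\bar\varepsilon e^{-\lambda(s-s_j)}$. Lemma 1 now gives $|x(t)-x'(t)|\le\sigma$.

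Next let $t<4T$. For both solutions, the quantity $A$ above satisfies $\beta(A,4T)\le2d$. By (5), the quantities $|x(0)-x'(0)|$, $\|v\|_{[0,t]}$ and $\|v'\|_{[0,t]}$ thus tend to zero with $d$, uniformly. As long as $|x-x'|\le1$, inequality (3) applies with $R'$. After decreasing $d$, Gronwall's inequality gives $|x-x'|<\sigma$ on all of $[0,t]$. This proves (20).

Choose $d_1>d_2>\dots\to0$ such that (20) holds with $(\sigma,d)=(1/j,d_j)$. Take $\kappa\in\mathcal K_\infty$ with $\kappa(s)\ge1/j$ on $(d_{j+1},d_j]$ and $\kappa(s)\ge\kappa_0(s+\nu)$ for $s>d_1$. When $J(t)>0$, item (ii) follows from (20) and item (i). When $J(t)=0$, both solutions are unperturbed and start at $\psi(z_0)$, so the error is zero.

*Item (iii).* Here $v'=0$ and $J(t)=\beta(V_0,t)$. On the almost sure event of Proposition 1(ii), the bound on the number of $\rho$-misleading intervals holds for all $t$, $T$ and $\rho$ simultaneously. The conclusion of (20) then holds on this single event for all $t$ and $\sigma$, and the same construction of $\kappa$ applies. ∎

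#### 5.3.3. Proof of Theorem 2

We work on the event of Proposition 1(ii). Fix $t$ and let $x'$ be the selected solution. As $\beta$ is linear in its first argument, $V(x'(0),z_0)\le2V_0$. By (18), $x$ and $x'$ stay on $[0,t]$ in a ball whose radius does not depend on $t$ or $\lambda$. Let $L$ be the constant in (3) for this ball, or the global Lipschitz constant in the second case of the theorem. Below, $C$ denotes constants that do not depend on $t$, the solution or the draws.

Put $D:=|x-x'|^2$ and $\Delta_i:=h_i(x')-y_i$. Run (4) from $z_0$ with $\tilde y=h(x')$, and integrate (6) for both solutions. With (5), this gives
$$D(s)\le CV_0e^{-\mu s}+C\sum_i\int_0^se^{-\mu(s-s')}|\Delta_i(s')|^2\,ds',\qquad s\le t.\tag{21}$$

The $\Delta_i$ vanish except on at most $n$ inter-event intervals and on the $N$ intervals still in progress at time $t$. Let $s_1\le\dots\le s_m$, with $m\le n+N$, be the left endpoints of these intervals, and set $s_{m+1}:=t$. On the $j$th interval, (3) and (11) give, for the node concerned,
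$$|\Delta_i(s)|^2\le\min\big\{L^2e^{2L(s-s_j)}D(s_j),\ 4\bar\varepsilon^2e^{-2\lambda(s-s_j)}\big\}\le CD(s_j)^\vartheta e^{-2\mu(s-s_j)}.$$
The last step uses $\min\{X,Y\}\le X^\vartheta Y^{1-\vartheta}$ and $\vartheta L-(1-\vartheta)\lambda=-\mu$. With $P(s):=V_0e^{-\mu s}/R\le1$, inequality (21) becomes
$$D(s)\le CP(s)+C\sum_{j:\,s_j<s}D(s_j)^\vartheta e^{-\mu(s-s_j)}.$$
For $q\in(0,1]$ and $s\ge s_j$, we have $P(s_j)^qe^{-\mu(s-s_j)}\le P(s)^q$. Induction on $j=0,\dots,m$ therefore gives $D(s)\le CP(s)^{\vartheta^j}$ for $s\le s_{j+1}$. Taking $j=m$ and using $P\le1$ proves the theorem. ∎

## 6. Properties of the transmission times

The next properties hold for every realization of the draws.

**Theorem 3.** *Consider (8)–(9) along a complete plant solution.*

*(i) If $|\dot y_i|\le\mathcal E$ almost everywhere on an inter-event interval of node $i$, with $\mathcal E>0$, then its length is at least the positive solution $\tau_i$ of $\mathcal E\tau_ie^{4\lambda\tau_i}=b\varepsilon_i$. In particular, transmission times do not accumulate.*

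*(ii) If $y_i$ is constant on $[t^\star,\infty)$, node $i$ transmits at most once on that interval.*

*(iii) If $y_i$ converges exponentially, node $i$ transmits $O(\log t)$ times on $[0,t]$.*

**Proof.** Let $\ell=t_{k+1}^i-t_k^i$ be finite. By (9) and (10),
$$b\varepsilon_ie^{-4\lambda\ell}\le|y_i(t_{k+1}^i)-y_i(t_k^i)|.\tag{22}$$
In item (i), the right-hand side is at most $\mathcal E\ell$, so $\ell\ge\tau_i$. Accumulation is excluded because $\dot y_i$ is essentially bounded on bounded intervals. In item (ii), two transmissions in $[t^\star,\infty)$ would make the right-hand side zero. In item (iii), it is at most $Ke^{-\mu t_k^i}$ for some $K,\mu>0$. Hence $t_{k+1}^i\ge(1+\frac\mu{4\lambda})t_k^i-K'$ for a constant $K'$. If there are infinitely many transmissions, their times tend to infinity, and so they eventually grow geometrically. ∎

All $R$-bounded solutions share a bound $\mathcal E$. Any dwell time $\tau$ is then enforced by taking $b\varepsilon_i\ge\mathcal E\tau e^{4\lambda\tau}$, and Theorem 1 still applies. As $\lambda\to0$ and $b\to1$, the time $\tau_i$ tends to $\varepsilon_i/\mathcal E$. This is the time guaranteed by [1, Theorem 4] when the constant term of its threshold is $\gamma_i(\varepsilon_i)$.

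## 7. Case study: randomization is necessary

Consider the unperturbed plant with one sensor node
$$\dot x_1=u_1x_2+u_3,\qquad\dot x_2=-x_2^3+u_2x_1+u_4,\qquad y=x_1,\qquad u\in[-1,1]^4,\tag{23}$$
and the observer, with $\psi(z)=z$,
$$\dot z_1=u_1z_2+u_3+\tilde y-z_1,\qquad\dot z_2=-z_2^3+u_2\tilde y+u_4.$$
Both are forward complete. Let $\xi:=z-x$ and $V:=\xi_1^4/4+8\xi_2^2$. The inequality $\xi_2(z_2^3-x_2^3)\ge\xi_2^4/4$ and Young's inequality give
$$\dot V\le-\tfrac14\xi_1^4-\xi_2^4+2|e|^4+(16|e|)^{4/3}.$$
Assumptions 2 and 3 thus hold, with $\alpha(s)=\min\{s/2,(s/16)^2\}$. On solutions that stay in $[-1,1]^2$, our design achieves any prescribed dwell time together with almost sure convergence.

We compare it with *deterministic mechanisms of order $d$*, defined as follows.

- The node has a state $q\in\mathbb R^d$, with $q(0)$ a function of $y(0)$.
- Between transmissions, $\dot q=F(t,q,y)$. The map $F$ is continuous, and solutions are unique and complete in forward time for every continuous $y$.
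- When $(t,q,y)$ reaches a given set, the node sends a message and resets $q$. The message and the reset are arbitrary functions of $(t,q,y)$.

The mechanism has *dwell time* $\tau>0$ if its transmission times are well defined and at least $\tau$ apart along every solution of (23) in $[-1,1]^2$. This class contains periodic sampling and the rule of [1]. It also allows decaying thresholds and finite banks of filters whose states are transmitted.

**Theorem 4.** *Consider any deterministic mechanism of order $d$ with dwell time $\tau$, and let*
$$r:=\frac{\min\{\tau,1\}}{22(d+1)}.$$
*There are two solutions $x^\pm$ of (23) in $[-1,1]^2$ that have the same input, transmission times and messages, and satisfy $|x^+(t)-x^-(t)|\ge2r$ for all $t$. Hence any estimator based on these data satisfies $\limsup_{t\to\infty}|x(t)-\hat x(t)|\ge r$ for one of them.*

**Proof.** Let $H:=\min\{\tau,1\}/2$ and $\ell:=H/(d+1)=11r$. Split $[0,H]$ into $d+1$ intervals of length $\ell$, and let $\varphi_j$ be the tent function with slopes $\pm1$ supported on the $j$th one. For $w$ on the boundary $S$ of $[-1,1]^{d+1}$, set $B_w:=r\sum_jw_j\varphi_j$. Then
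$$B_{-w}=-B_w,\qquad|B_w|\le r,\qquad|\dot B_w|\le r,\qquad\int|B_w|\ge r\ell^2/4.$$
Every 1-Lipschitz signal with values in $[-1,1]$ is the output of a solution in $[-1,1]^2$: take $x_2=0$, $u_2=u_4=0$ and $u_3=\dot y$. The dwell time therefore applies to all the signals used below.

*Step 1: two outputs with the same messages.* We construct $y^\pm=y_c\pm y_d$ on successive cycles $[s,s+2H]$, starting at $s=0$. Suppose that $y_c(s)=y_d(s)=0$, and that both outputs have produced the same messages and the same state $q(s)$, taken after any reset at time $s$.

If no continuation $y=B_w(\cdot-s)$ with $w\in S$ causes a transmission in $(s,s+H]$, set $y_c:=0$ on the cycle and $s':=s$. Otherwise, let $y_c$ be a continuation that does, and let $s'\in(s,s+H]$ be the time of that transmission.

In both cases, no signal $y_c+B_w(\cdot-s')$ with $w\in S$ causes a transmission in $(s',s'+H]$. In the second case this holds because $H<\tau$. The state $q(s'+H)$ is therefore a continuous function of $w\in S$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm w$.

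Set $y_d:=B_w(\cdot-s')$ on the cycle. On this cycle, $y^+$ and $y^-$ agree outside $(s',s'+H)$. They therefore produce the same messages and the same state at time $s+2H$, where $y_c$ and $y_d$ vanish. The construction can be repeated indefinitely.

*Step 2: realization by the plant.* On each cycle, for a constant $k\in[0,1]$, solve
$$\dot\rho=-\rho^3+k|y_d|,\qquad\rho(s)=2r.$$
Since $2H\le1$, we have $0<\rho\le3r$, and hence $\rho\ge2r-27r^3\ge r$. For $k=0$, the final value is less than $2r$. For $k=1$, it is at least $2r-27r^3+r\ell^2/4\ge2r$, because $\ell=11r$. By continuity, some $k$ gives $\rho(s+2H)=2r$. We make this choice on each cycle and define
$$u:=\big(\dot y_d/\rho,\ k\operatorname{sign}y_d,\ \dot y_c,\ -k\,y_c\operatorname{sign}y_d\big),\qquad x^\pm:=(y_c\pm y_d,\ \pm\rho).$$
Then $u\in[-1,1]^4$, and substitution shows that both $x^\pm$ solve (23). They stay in $[-1,1]^2$, and $|x^+-x^-|\ge2\rho\ge2r$. ∎

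**Remark 2.** Once the draws are frozen, (8)–(9) is a deterministic mechanism, whose state consists of the held sample, $\eta$, the current coefficients and a counter. By Theorem 4, each realization fails for some input and initial state. The independence of the plant signals from the draws therefore cannot be dropped from Theorem 1(iii).

## 8. Conclusions

Under the assumptions of [1], one randomized scalar filter per node suffices to remove the estimation offset along bounded trajectories, with any prescribed dwell time. The guarantee holds almost surely for unperturbed plants and in probability for perturbed ones, and a global practical bound holds for every realization. Deterministic mechanisms of the class in Section 7 cannot achieve convergence under these assumptions alone.

The gain in Theorem 1(ii) comes from a compactness argument and is not explicit. Quantifying it, bounding the memory of the estimator, and allowing measurement noise and timing errors are left open.

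## Appendix. A technical lemma

Fix $R,T,\Lambda,\rho,\tau>0$, and let $\Xi\subset\mathbb R^n$ be the closed ball of radius $R$. A *configuration* consists of:

- a $\Lambda$-Lipschitz map $\Phi=(\Phi_1,\dots,\Phi_N)$ on $\Xi\times[0,T]$, bounded by $\Lambda$, with $\Phi_i$ taking values in $\mathbb R^{n_{y_i}}$;
- nodes $i_1,\dots,i_{n+1}$, not necessarily distinct;
- compact intervals $K_1,\dots,K_{n+1}\subset[0,T]$ of length at least $\tau$.

For $\zeta=(a,c)$, put
$$g_l(\xi,\zeta):=\int_{K_l}e^{as}\langle c,\Phi_{i_l}(\xi,s)\rangle\,ds.$$
Let $\mathcal B_\delta$ be the compact set of all $(\zeta_1,\dots,\zeta_{n+1})\in\prod_l\Theta_{i_l}$ for which some $\xi\in\Xi$ satisfies
$$\max_{s\in K_l}|\Phi_{i_l}(\xi,s)|\ge\rho\quad\text{and}\quad|g_l(\xi,\zeta_l)|\le\delta\qquad\text{for all }l.$$

**Lemma 2.** *The supremum $\mathfrak m(\delta)$ of $\mathrm{Leb}(\mathcal B_\delta)$ over all configurations tends to zero as $\delta\to0$.*

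**Proof.** We first show that $\mathcal B_0$ is a null set for each configuration. Take a point of $\mathcal B_0$ and a corresponding $\xi$. The function $g_l(\xi,\cdot)$ is real analytic on the whole space. It is not identically zero. Otherwise, differentiating at $a=0$ would show that all moments of $\Phi_{i_l}(\xi,\cdot)$ on $K_l$ vanish, and this continuous function would vanish on $K_l$.

Since $g_l(\xi,\zeta_l)=0$, a nonvanishing $\zeta$-derivative of lowest order at this point has order at least one. So there are a $\zeta$-derivative $G_l$ of $g_l$, possibly of order zero, and a coordinate $j_l$ of $\zeta$ such that
$$G_l(\xi,\zeta_l)=0,\qquad\partial_{j_l}G_l(\xi,\zeta_l)\ne0.$$
Choose a box with rational vertices around $(\xi,\zeta_l)$ on which $|\partial_{j_l}G_l|$ is bounded away from zero, the first argument being restricted to $\Xi$. The function $G_l$ is Lipschitz there. By the mean value theorem in coordinate $j_l$, any two zeros $(\xi,\zeta)$ and $(\xi',\zeta')$ of $G_l$ in the box satisfy
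$$|\zeta^{j_l}-\zeta'^{\,j_l}|\le C\Big(|\xi-\xi'|+\sum_{j\ne j_l}|\zeta^j-\zeta'^{\,j}|\Big).$$

Let $D$ be the dimension of $\prod_l\Theta_{i_l}$. For fixed derivatives, coordinates and boxes, one coordinate of each $\zeta_l$ is thus a Lipschitz function of $\xi$ and of the other coordinates. The corresponding points of $\mathcal B_0$ lie in a Lipschitz image of a subset of $\mathbb R^{n+D-(n+1)}=\mathbb R^{D-1}$, which is null in $\mathbb R^D$. There are countably many choices of derivatives, coordinates and boxes, so $\mathcal B_0$ is null.

Now suppose that the lemma fails. Then there are $\delta_j\to0$ and configurations whose sets $\mathcal B_{\delta_j}^j$ have measure at least some $m_0>0$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which the nodes are fixed, the endpoints converge, and the maps $\Phi$ converge uniformly. The limit is again a configuration.

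Since $\prod_l\Theta_{i_l}$ has finite measure, the points that belong to infinitely many $\mathcal B_{\delta_j}^j$ form a set of measure at least $m_0$. For each such point, a subsequence of the corresponding $\xi_j\in\Xi$ converges. Passing to the limit shows that the point belongs to the set $\mathcal B_0$ of the limit configuration. This contradicts the first part of the proof. ∎

## References

[1] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, W.P.M.H. Heemels, Decentralized event-triggered estimation of nonlinear systems, arXiv:2210.03368, 2022.

[2] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, W.P.M.H. Heemels, Event-triggered observer design for linear systems, arXiv:2109.10576, 2021.

[3] K.J.A. Scheres, M.S.T. Chong, R. Postoyan, W.P.M.H. Heemels, Event-triggered state estimation with multiple noisy sensor nodes, arXiv:2108.04591, 2021.

[4] I. Krauss, V.G. Lopez, M.A. Müller, Robust stability of event-triggered nonlinear moving horizon estimation, arXiv:2510.04814, 2025.

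[5] I. Karafyllis, C. Kravaris, From continuous-time design to sampled-data design of nonlinear observers, arXiv:0801.4824, 2008.

[6] A. Girard, Dynamic triggering mechanisms for event-triggered control, IEEE Trans. Automat. Control 60 (2015).

[7] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, L. Shi, Stochastic event-triggered sensor schedule for remote state estimation, arXiv:1402.0599, 2014.

[8] A.A. Lazar, L.T. Tóth, Perfect recovery and sensitivity analysis of time encoded bandlimited signals, IEEE Trans. Circuits Syst. I 51 (2004).

[9] S. Knüfer, M.A. Müller, Nonlinear full information and moving horizon estimation: robust global asymptotic stability, arXiv:2105.02764, 2021.

[10] E.D. Sontag, Y. Wang, Output-to-state stability and detectability of nonlinear systems, Systems Control Lett. 29 (1997).

[11] V. Andrieu, L. Praly, On the existence of a Kazantzis–Kravaris/Luenberger observer, SIAM J. Control Optim. 45 (2006) 432–456.

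[12] K. Barański, Y. Gutman, A. Śpiewak, A probabilistic Takens theorem, Nonlinearity 33 (2020).

[13] R.A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469–478.

[14] E.D. Sontag, Y. Wang, On characterizations of the input-to-state stability property, Systems Control Lett. 24 (1995).

[15] K. Borsuk, Drei Sätze über die n-dimensionale euklidische Sphäre, Fund. Math. 20 (1933) 177–190.
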